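\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts

\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\cls}{\mathfrak{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
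\newcommand{\bz}{\mathbf{z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bgamma}{\bm{\gamma}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bomega}{\bm{\omega}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}

\title{\textbf{Sharp Limits on Model-Free Safety-Critical Control\\ of PD-Servoed Lagrangian Robots}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safety filters designed on a reduced-order model are often certified by a simulation function, whose constants are unknown when the tracking controller is a black box. This paper determines what can be guaranteed without such constants for damped Lagrangian robots, of any dimension, that follow bounded velocity commands through a PD servo with a scalar proportional gain. The controller is deterministic, measures position exactly, and is given a bound on the initial energy. It may also be given a lower bound $\rho$ on the inertia, or a lower bound $\lambda$ on the decay rate of the stored energy. When $\rho$ is not given, we show that in every environment a controller is safe for all such robots if and only if it keeps one explicit barrier function nonnegative. We then find the least time in which a safe controller can take a given robot through a smooth corridor of half-width $c$. As $c\to0$, this time has order $c^{-2}$, $c^{-4/3}$, $c^{-1}$, or $c^{-2/3}$ when the controller is given neither constant, only $\rho$, only $\lambda$, or both. For isotropic damping we obtain the exact leading term in all four cases, and approach it with controllers that do not depend on the robot.
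\end{abstract}

\section{Introduction}
Control barrier functions (CBFs) \cite{Ames17} are easy to build for a single integrator and hard to build for a robot. A common remedy is to design the safety filter on a reduced-order model (ROM) and to pass its velocity commands to the tracking controller that the robot already has \cite{Molnar22}. Cohen, Csomay-Shanklin, Compton, Molnar, and Ames \cite{Cohen24} gave a general guarantee for this architecture. It rests on a simulation function that dominates $\rho$ times the squared tracking error and decays at rate $\lambda$, and it restricts the gains of the filter in terms of these two constants. For a black-box tracker the constants are not available, and \cite[Remark 1]{Cohen24} suggests raising the gains from small values by trial. This leaves two basic questions. What can be guaranteed when the constants are unknown? How much is it worth to know each of them?

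Existing results give sufficient conditions. Recent transfer theorems use a tracking certificate \cite{Bousias26,Ames26} or a separation of time scales \cite{DiGregorio26}. Predictive CBFs use a simulator \cite{Compton24}, and energy-based CBFs use bounds on the inertia \cite{Singletary22}. Funnel control needs no model parameters, but its input is as large as the plant requires \cite{Lanza25}. On the negative side, an unstable hidden mode can defeat every reduced-order certificate \cite{Mootz26}. We are not aware of an earlier result that determines the best performance of safe reduced-order control for a dissipative robot with unknown constants.

In this paper, we answer both questions for damped Lagrangian robots under a PD servo with bounded velocity commands, as specified in Sec.~\ref{sec:prelim}. The inertia, damping, servo gains, and number of hidden joints are unknown. The robot's stored energy takes the place of the simulation function, and we write $\rho$ and $\lambda$ for the counterparts of the two constants. The value zero means that no bound is known. We prove three results about deterministic controllers with exact position measurements and a known bound on the initial energy.
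\begin{itemize}
\item For $\rho=0$, one barrier function characterizes all safe controllers in every environment. Enforcing it requires no gain condition (Theorem~\ref{thm:iff}).
\item For every $\rho$, we compute how much energy bounded commands can confine to a gap of given width, exactly if $\lambda\rho=0$ and asymptotically for narrow gaps otherwise (Theorem~\ref{thm:gap}). If $\lambda=0$, it follows that a safe controller moves the robot a distance $O(\sqrt t)$ by time $t$ in any bounded workspace.
\item We find the least safe travel time through a narrow corridor. Its order is determined for every robot, and its leading constant for isotropic damping (Theorem~\ref{thm:time} and Table~\ref{tab:main}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Least safe time through a corridor of length $\ell$ and half-width $c\to0$, for isotropic damping $\tau$, command bound $\bar v$, and negligible initial energy (leading terms).}
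\label{tab:main}
\renewcommand{\arraystretch}{2.4}
\begin{tabular}{c|cc}
 & $\lambda=0$ & $\lambda>0$\\ \hline
$\rho=0$ & $\dfrac{2\tau\ell^2}{c^2}$ & $\dfrac{\ell\sqrt{\tau^2+2\tau/\lambda}}{c}$\\
$\rho>0$ & $\dfrac{\tau\ell^2}{(\rho\bar v^2)^{1/3}(3c/4)^{4/3}}$ & $\dfrac{\ell\sqrt{\tau/\lambda}}{(\rho\bar v^2)^{1/6}(3c/4)^{2/3}}$
\end{tabular}
\end{table}

The lower bounds allow unlimited memory and computation, so they cover adaptive and learning controllers. They follow from a realization lemma: every sufficiently regular motion that respects the energy balance is produced exactly by a damped robot with one hidden joint.

Several ingredients are known. Estimating stored energy from measured work is the passivity observer of Hannaford and Ryu \cite{Hannaford02}. Comparing an energy level with the clearance of a reference point is the idea of reference governors \cite{Garone16,Arslan17}. The sufficiency part of Theorem~\ref{thm:iff} combines the two, and our controllers also use artificial potentials \cite{Khatib86}. Lossless systems are known to imitate dissipative ones approximately over finite horizons \cite{Sandberg11}. The Cauchy--Schwarz bound that relates dissipation, length, and time is familiar from thermodynamics \cite{Salamon83}. Our contributions are the converse results and the matching bounds.

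\section{Preliminaries and Problem Formulation}\label{sec:prelim}
\noindent\textbf{Notation:} Norms are Euclidean. The first $n$ entries of $\mathbf a\in\R^N$ are denoted by $(\mathbf a)_y$. We write $F_-=\max\{-F,0\}$, and $\sat$ clips its argument to $[0,1]$. Integrals without a differential are taken over time. We use the following case of Whitney's extension theorem \cite[Ch.~VI, Thm.~4]{Stein70}.

\begin{theorem}\label{thm:whitney}
Let $\mc S\subset\R^N$ be compact. Suppose that $\bnu:\mc S\to\R^N$ is Lipschitz and that $|\bnu(\bq)\cdot(\bq'-\bq)|\le C\|\bq'-\bq\|^2$ for all $\bq,\bq'\in\mc S$. Then there is $\phi:\R^N\to\R$ with a bounded Lipschitz gradient such that $\phi=0$ and $\nabla\phi=\bnu$ on $\mc S$.
\end{theorem}

\noindent\textbf{Full-order model:} The configuration is $\bq=(\by,\bz)\in\R^N$. The position $\by\in\R^n$ is measured and $\bz$ is hidden. The tracker integrates the command $\bv$ into a reference $\br$:
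\begin{equation}\label{eq:ref}
\dot\br=\bv,\quad \|\bv\|\le\bar v,\quad \br(0)=\by(0)=\by_0.
\end{equation}
It applies a PD force with a scalar proportional gain and with derivative action on the measured velocity. Let $\be\coloneqq\br-\by$. After division by the proportional gain, the dynamics are:
\begin{equation}\label{eq:fom}
\tfrac{d}{dt}(\bM\dot\bq)-\tfrac12\nabla_{\bq}(\dot\bq^\top\bM\dot\bq)+\bD\dot\bq+\nabla_{\bq}U=(\be,\bzero),
\end{equation}
where $\bD$ includes the derivative gain. We call \eqref{eq:fom}, with an initial state, a \emph{robot} if the following hold. The matrices $\bM(\bq)$ and $\bD(\bq)$ are symmetric, bounded, and uniformly positive definite. The first derivatives of $\bM$ are bounded. The potential $U\ge0$ depends only on $\bz$. Finally, $\bD$ and the first derivatives of $\bM$ and $U$ are locally Lipschitz. None of these data or bounds, nor $N$, is known to the controller.

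The stored energy $H\coloneqq\frac12\dot\bq^\top\bM\dot\bq+U$ and the dissipated power $P\coloneqq\dot\bq^\top\bD\dot\bq$ satisfy:
\begin{equation}\label{eq:balance}
\dot H=-P+\be\cdot\dot\by.
\end{equation}
For each robot, choose $\underline\tau,\bar\tau>0$ such that $P\ge\underline\tau\|\dot\by\|^2$ for all $\dot\bq$, and $P\le\bar\tau\|\dot\by\|^2$ when $\dot\bz=\bzero$. The damping is \emph{isotropic} if $\bD=\diag(\tau\bI,\bD_z(\bq))$ for a constant $\tau$. In that case we take $\underline\tau=\bar\tau=\tau$.

\vspace{0.1cm}
\noindent\textbf{Prior knowledge:} Fix $K_0>0$, which may be arbitrarily small. For $\rho,\lambda\ge0$, let $\cls(\rho,\lambda)$ be the class of robots with $H(0)<K_0$ that satisfy, at all states:
\begin{equation}\label{eq:prior}
H\ge\rho\|\dot\by\|^2,\qquad P\ge\lambda H.
\end{equation}
The inequalities are vacuous when $\rho=0$ and $\lambda=0$, respectively. Note that $\lambda>0$ forces $U\equiv0$.

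\vspace{0.1cm}
\noindent\textbf{Safety:} The free space is any open set $\mc C\subsetneq\R^n$ that contains $\by_0$. We write $h(\by)\coloneqq\dist(\by,\R^n\setminus\mc C)$.

\begin{definition}\label{def:safe}
A \emph{controller} is a causal map from continuously differentiable signals $\by$ starting at $\by_0$ to measurable commands with $\|\bv\|\le\bar v$. A \emph{run} is a solution of \eqref{eq:ref}--\eqref{eq:fom}, for a robot in $\cls(\rho,\lambda)$, whose command is the output of the controller. The controller is \emph{safe} if $\by(t)\in\mc C$ along all of its runs.
\end{definition}

A controller sees the whole past of $\by$, and therefore also $\dot\by$. Our objective is to describe the safe controllers and to find how fast they can move a given robot.

\begin{example}\label{ex:gantry}
Consider a horizontal gantry with position $\by\in\R^2$ that carries a chain of pendulums with damped hinges. Let $\bz$ be the hinge angles and $U$ the gravitational energy above its minimum. With scalar gains $k_p$ and $k_d$, this is a robot with isotropic damping $\tau=k_d/k_p$. If it starts at rest with the chain hanging down, then it belongs to $\cls(0,0)$ for every $K_0$, whatever the gains, masses, and number of links.
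\end{example}

\section{Reduced-Order Models}\label{sec:rom}
The energy $H$ cannot be measured, but the work done on the robot can. Define the \emph{reserve} $K$ by:
\begin{equation}\label{eq:K}
\dot K=-\lambda K+\be\cdot\dot\by,\qquad K(0)=K_0.
\end{equation}
With $W\coloneqq K+\frac12\|\be\|^2$, we obtain a single integrator with one extra state:
\begin{equation}\label{eq:rom}
\dot\br=\bv,\qquad \dot W=\be\cdot\bv-\lambda\big(W-\tfrac12\|\be\|^2\big).
\end{equation}
This is our ROM. It is driven by the command and the measured position, and it contains no unknown parameter.

\begin{lemma}\label{lem:reserve}
Along every motion of a robot in $\cls(\rho,\lambda)$ we have $K>H$, and hence:
\begin{equation}\label{eq:consistent}
K>\rho\|\dot\by\|^2.
\end{equation}
Moreover:
\begin{equation}\label{eq:dissipation}
\int_0^tP\le K(t)+\lambda\int_0^tK.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:balance} and \eqref{eq:K}, $\frac{d}{dt}(K-H)=P-\lambda K$. The right side is at least $-\lambda(K-H)$ and $K(0)>H(0)$, so $K>H$. Integrating the same identity gives \eqref{eq:dissipation}.
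\end{proof}

The next lemma shows that, apart from regularity, \eqref{eq:consistent} is the only restriction on what the robot may do.

\begin{lemma}\label{lem:realize}
Let $\by:[0,T]\to\R^n$ have a Lipschitz second derivative, and let $\br$ satisfy \eqref{eq:ref}. If \eqref{eq:consistent} holds on $[0,T]$, then $\by$ is the response to $\br$ of a robot in $\cls(\rho,\lambda)$ with $N=n+1$ and $U\equiv0$.
\end{lemma}

The hidden joint is a flywheel. It stores the energy that appears to have been dissipated, and can return it later.

\begin{proof}
For $\delta>0$, set $m=2\rho+\delta$ and let $H$ solve:
\begin{equation*}
\dot H=-(\lambda+\delta)H+\be\cdot\dot\by,\qquad H(0)=K_0-\delta.
\end{equation*}
As $\delta\to0$, $H\to K$ uniformly. Fix $\delta$ so that $2H>m\|\dot\by\|^2$ on $[0,T]$, and define:
\begin{equation*}
z(t)=\int_0^t\sqrt{2H-m\|\dot\by\|^2},\qquad \bq=(\by,z).
\end{equation*}
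Then $\ddot\bq$ is Lipschitz, and $H=\frac12\dot\bq^\top\bM_0\dot\bq$ with $\bM_0=\diag(m\bI,1)$. The function:
\begin{equation}\label{eq:nu}
\bnu=\frac1H\Big(\bM_0\ddot\bq+\frac{\lambda+\delta}{2}\bM_0\dot\bq-(\be,\bzero)\Big)
\end{equation}
is Lipschitz in $t$, and $\bnu\cdot\dot\bq=0$ by the equation for $H$. Hence $\bnu(t)\cdot(\bq(t')-\bq(t))=O(|t'-t|^2)$. Since $\dot z$ has a positive lower bound, $|t'-t|\le C\|\bq(t')-\bq(t)\|$. Theorem~\ref{thm:whitney} therefore gives $\phi$ with $\phi=0$ and $\nabla\phi=\bnu$ on the curve $\bq([0,T])$. With $\beta=\delta/(2m)\le\frac12$, put:
\begin{equation*}
\bM=\big(1+\beta\tanh(\phi/\beta)\big)\bM_0,\qquad \bD=\tfrac{\lambda+\delta}{2}\bM.
\end{equation*}
These matrices have the required regularity and bounds. They satisfy \eqref{eq:prior}, because $(1-\beta)m>2\rho$. On the curve, $\bM=\bM_0$ and $\frac12\nabla_{\bq}(\dot\bq^\top\bM\dot\bq)=H\bnu$, so \eqref{eq:nu} is exactly \eqref{eq:fom}. The initial energy is $K_0-\delta$, and solutions of \eqref{eq:fom} are unique.
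\end{proof}

\begin{lemma}\label{lem:crash}
Consider a run of a controller on $[0,t_1]$. Let $\tilde\by:[t_1,t_2]\to\R^n$ be a smooth path from $\by(t_1)$ to a point outside $\mc C$. Suppose there is $\mu>0$ such that, for every command on $[t_1,t_2]$ with $\|\bv\|\le\bar v$, the reserve continued along $\tilde\by$ satisfies $K\ge\rho\|\dot{\tilde\by}\|^2+\mu$. Then the controller has a run that shows the same positions and commands on $[0,t_1]$ and afterwards leaves $\mc C$.
\end{lemma}
\begin{proof}
We first round the corner at $t_1$. Choose a smooth $b:[0,1]\to[-\epsilon,1]$ with mean zero that equals $1$ near $0$ and vanishes near $1$. Let $\chi(u)=u^{-1}\int_0^ub$, and let $\hat\by$ be the second-order Taylor polynomial of $\by$ at $t_1$. On $[t_1,t_1+\delta]$, replace $\tilde\by$ by:
\begin{equation*}
\tilde\by+\chi\big((t-t_1)/\delta\big)(\hat\by-\tilde\by).
\end{equation*}
The joined path has a Lipschitz second derivative. On this interval its velocity is $b\,\dot\by(t_1)+(1-b)\dot{\tilde\by}(t_1)+O(\delta)$. Both velocities at $t_1$ lie in the open convex set where $\rho\|\cdot\|^2<K(t_1)$. The rounding changes $K$ by $O(\delta)$, uniformly in the command. For small $\epsilon$ and then small $\delta$, inequality \eqref{eq:consistent} thus holds on $[0,t_2]$ for every continuation of the command.

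Now feed the joined path to the controller. By causality, its output agrees with the original command on $[0,t_1]$. Lemma~\ref{lem:realize} gives a robot for which this path and this command form a run.
\end{proof}

\section{Safety-Critical Control with ROMs}\label{sec:safety}
We begin with the case in which nothing is known about the inertia. On the ROM \eqref{eq:rom}, define the barrier function:
\begin{equation}\label{eq:B}
B(\br,W)\coloneqq\tfrac12h(\br)^2-W=\min_{\bo\notin\mc C}B_{\bo},
\end{equation}
where $B_{\bo}\coloneqq\frac12\|\br-\bo\|^2-W$.

\begin{theorem}\label{thm:iff}
Let $\rho=0$ and $\lambda\ge0$. A controller is safe if and only if $B\ge0$ along all of its runs. Safe controllers exist if and only if $2K_0\le h(\by_0)^2$. In that case, for any $\alpha>0$, every controller that satisfies:
\begin{equation}\label{eq:filter}
(\by-\bo)\cdot\bv+\lambda K\ge-\alpha B_{\bo},\qquad\forall\,\bo\notin\mc C,
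\end{equation}
along its runs is safe, and $\bv=\bzero$ is always feasible in \eqref{eq:filter}.
\end{theorem}

The constraints \eqref{eq:filter} are linear in $\bv$, so they can be imposed on a joystick command by the usual quadratic program. For $\lambda=0$ they are the standard single-integrator CBF constraints for $\frac12\|\by-\bo\|^2$ with one change: the measured value of that function is replaced by $B_{\bo}$, which integrates the derivative that the single integrator predicts.

\begin{proof}
If $B\ge0$, then $\|\be\|^2<2W\le h(\br)^2$ by Lemma~\ref{lem:reserve}, so $\by\in\mc C$.

Conversely, suppose that $B<0$ at time $t_1$ of a run, and mark values at that time by the subscript $1$. Choose $\bo\notin\mc C$ with $\frac12\|\br_1-\bo\|^2<W_1$. We also have $\frac12\|\br_1-\by_1\|^2<W_1$. By convexity, there is $\mu>0$ such that $W_1-\frac12\|\br_1-\cdot\|^2\ge2\mu$ on the segment from $\by_1$ to $\bo$. Let $\tilde\by$ traverse this segment in time $\Delta$. By \eqref{eq:rom}, $\br$ and $W$ change by $O(\Delta)$ as $\Delta\to0$, uniformly in the command. Hence $K=W-\frac12\|\br-\tilde\by\|^2\ge\mu$ for small $\Delta$. By Lemma~\ref{lem:crash}, the controller is not safe.

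Finally, $B(0)=\frac12h(\by_0)^2-K_0$, and \eqref{eq:rom} gives $\dot B_{\bo}=(\by-\bo)\cdot\bv+\lambda K$. Thus \eqref{eq:filter} keeps each $B_{\bo}$ nonnegative, and $\bv=\bzero$ satisfies it because $K>0$.
\end{proof}

When $\rho>0$, the reserve limits the speed of the robot, and the controller has time to push back. To quantify this, let $a\coloneqq\bar v\sqrt\rho$. For $E>0$, let $k$ be the even solution of:
\begin{equation}\label{eq:profile}
k''=-1-a/\sqrt k,\qquad k(0)=E,\quad k'(0)=0.
\end{equation}
It satisfies $(k')^2=2(E-k)+4a(\sqrt E-\sqrt k)$. Hence it is positive on an interval $(-c,c)$ and tends to zero at its ends, where:
\begin{equation}\label{eq:E}
c=\int_0^1\Big(\frac{2(1-u)}{E}+\frac{4a(1-\sqrt u)}{E^{3/2}}\Big)^{-1/2}du.
\end{equation}
The right side increases continuously from $0$ to $\infty$ with $E$, so \eqref{eq:E} defines a function $E(c)$. Since $\int_0^1(1-\sqrt u)^{-1/2}du=\frac83$:
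\begin{equation}\label{eq:E-asym}
\begin{aligned}
E(c)&=c^2/2 &&\text{if }\rho=0,\\
E(c)&\sim(\rho\bar v^2)^{1/3}(3c/4)^{4/3} &&\text{if }\rho>0,\ c\to0.
\end{aligned}
\end{equation}
Integrating \eqref{eq:profile} also gives:
\begin{equation*}
\Delta_c\coloneqq\sqrt\rho\int_{-c}^c\frac{dx}{\sqrt{k}}=\frac2{\bar v}\Big(\sqrt{2E+4a\sqrt E}-c\Big).
\end{equation*}
Set $\hat E(c)\coloneqq e^{\lambda\Delta_c}E(c)$. Then $\hat E=E$ if $\lambda\rho=0$, and in every case $\hat E\sim E$ as $c\to0$.

On the open ball of radius $c$, define the potential $\Phi(\bxi)\coloneqq E-k(\|\bxi\|)$. Its Hessian has eigenvalues $-k''(x)$ and $-k'(x)/x$ at $x=\|\bxi\|$. The second is an average of the first over $[0,x]$, so:
\begin{equation}\label{eq:hess}
\Big(1+\frac a{\sqrt E}\Big)\bI\preceq\nabla^2\Phi\preceq\Big(1+\frac a{\sqrt{E-\Phi}}\Big)\bI.
\end{equation}
A \emph{$c$-gap} is a segment of length at most $2c$ whose two ends lie outside $\mc C$.

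\begin{theorem}\label{thm:gap}
Let $\rho,\lambda\ge0$, $c>0$, and $E=E(c)$.

(a) Along any run of a safe controller, $K\le\hat E(c)$ whenever $\by$ lies on a $c$-gap.

(b) Let $\eta\in(0,1)$ and $K_0\le(1-\eta)E$. Let $\bg$ be a Lipschitz path with $\bg(0)=\by_0$ and:
\begin{equation}\label{eq:w}
\|\dot\bg\|\le w\coloneqq\frac{\eta\bar v}{2(1+a/\sqrt{\eta E})}.
\end{equation}
Apply $\br=\by-\nabla\Phi(\by-\bg)$ to a robot in $\cls(\rho,\lambda)$. Then $Q\coloneqq K+\Phi(\by-\bg)$ satisfies:
\begin{equation}\label{eq:Q}
\dot Q=\be\cdot\dot\bg-\lambda K.
\end{equation}
As long as $Q\le(1-\eta)E$, the offset $\by-\bg$ stays in a compact subset of the open ball of radius $c$, and $\|\bv\|\le\bar v$.
\end{theorem}

With $\bg$ constant, part (b) confines every reserve below $E(c)$ to a ball of radius $c$. Part (a) shows that this threshold is exact if $\lambda\rho=0$, and asymptotically exact otherwise.

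\begin{proof}
(a) First let $\rho=0$. Write $\by=\theta\bo_1+(1-\theta)\bo_2$, where $\bo_1,\bo_2$ are the ends of the gap. Theorem~\ref{thm:iff} gives $2W\le\|\br-\bo_i\|^2$. Averaging with weights $\theta$ and $1-\theta$ yields:
\begin{equation*}
2W\le\|\be\|^2+\theta(1-\theta)\|\bo_1-\bo_2\|^2\le\|\be\|^2+c^2,
\end{equation*}
which is the claim.

Now let $\rho>0$, and suppose that $K(t_1)>\hat E(c)$ on a $c$-gap. By continuity, $K(t_1)>\hat E(c')$ for some $c'>c$. Let $k$ be the profile \eqref{eq:profile} with peak $E'=E(c')$. Measure a coordinate $x$ along the gap from its midpoint, in a unit direction $\bn$, and let $x_1$ be the coordinate of $\by(t_1)$. Then $k>0$ on the closed gap. Reversing $\bn$ changes the signs of both $\be(t_1)\cdot\bn$ and $k'(x_1)$, so we may assume that $\be(t_1)\cdot\bn\ge k'(x_1)$.

Let $\tilde\by$ move in the direction $\bn$ with speed $\dot x=\sqrt{k(x)/\rho}$. It reaches the end of the gap within time $\Delta_{c'}$. For every command:
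\begin{equation*}
\tfrac{d}{dt}(\be\cdot\bn)\ge-\bar v-\dot x=\tfrac{d}{dt}k'(x),
\end{equation*}
so $\be\cdot\bn\ge k'(x)$ throughout. By \eqref{eq:K} and $k\le E'$:
\begin{equation*}
\tfrac{d}{dt}(K-k)\ge-\lambda K\ge-\lambda(K-k+E').
\end{equation*}
Therefore $K-k\ge e^{-\lambda\Delta_{c'}}K(t_1)-E'>0$. Since $k=\rho\|\dot{\tilde\by}\|^2$, Lemma~\ref{lem:crash} shows that the controller is not safe.

(b) Here $\be=-\nabla\Phi$, which gives \eqref{eq:Q}. If $Q\le(1-\eta)E$, then $\Phi<(1-\eta)E$ because $K>0$. This confines the offset. It also follows that $K\le(1-\eta)(E-\Phi)$ and $E-\Phi\ge\eta E$. The command is:
\begin{equation}\label{eq:v}
\bv=(\bI-\nabla^2\Phi)\dot\by+\nabla^2\Phi\,\dot\bg.
\end{equation}
By \eqref{eq:consistent} and \eqref{eq:hess}, the first term has norm at most $\bar v\sqrt{K/(E-\Phi)}\le(1-\eta/2)\bar v$. By \eqref{eq:w}, the second has norm at most $\eta\bar v/2$.
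\end{proof}

\begin{corollary}\label{cor:limit}
Let $L$ be the distance traveled during $[0,t]$ on a run of a safe controller. If $\by$ lies on a $c$-gap at every time in $[0,t]$, then:
\begin{equation}\label{eq:limit}
\underline\tau L^2\le\hat E(c)\,t\,(1+\lambda t).
\end{equation}
If $\lambda=0$, it suffices that $\by(t)$ lie on a $c$-gap.
\end{corollary}
\begin{proof}
By Cauchy--Schwarz, $\underline\tau L^2\le t\int_0^tP$. Apply \eqref{eq:dissipation} and Theorem~\ref{thm:gap}(a).
\end{proof}

\begin{remark}
If $\mc C$ has diameter $2c$, then each of its points lies on a $c$-gap, and $\lambda=0$ gives $L=O(\sqrt t)$. Suppose that a controller keeps some robot moving at a positive average speed in a bounded room. Our proofs then produce a second robot that reproduces the record of the first for as long as we wish and then collides. Small gains may well be safe for the first robot, but its position record cannot establish this. The inertia matrix of the second robot may vary rapidly, so our lower bounds need not persist if further bounds on the model are known.
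\end{remark}

\begin{example}
Continuing Example~\ref{ex:gantry}, let $\tau=0.1$\,s. Suppose that the gantry must reach a door of half-width $0.1$\,m on the other side of an empty hall, $10$\,m away. By \eqref{eq:limit}, every controller that is safe for $\cls(0,0)$ needs at least $2000$\,s. The width of the hall does not help, because the work done in crossing it might be returned in the doorway.
\end{example}

\section{Time-Optimal Safe Motion}\label{sec:time}
We now match these lower bounds. Let $n\ge2$, and let $\bgamma:[0,\ell]\to\R^n$ be a smooth injective curve of unit speed with $\bgamma(0)=\by_0$. Let $\mc C$ be the \emph{corridor} of points at distance less than $c$ from this curve. A run \emph{arrives} when $\|\by-\bgamma(\ell)\|\le c$. For a given robot, let $T^*(c)$ be the infimum of its arrival times under all controllers that are safe for the whole class $\cls(\rho,\lambda)$.

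\begin{theorem}\label{thm:time}
Fix $\bgamma$, $\bar v>0$, $\rho,\lambda\ge0$, and a model $(\bM,\bD,U)$ that satisfies \eqref{eq:prior}. Let $c\to0$, write $E=E(c)$, and suppose that $H(0)<K_0=o(E)$.

(i) If $\lambda=0$, then $T^*=\Theta(E^{-1})$. If $\lambda>0$, then $T^*=\Theta(E^{-1/2})$.

(ii) If the damping is isotropic, then:
\begin{equation}\label{eq:law}
T^*\sim\begin{cases}\tau\ell^2/E,&\lambda=0,\\ \ell\sqrt{\vartheta(\tau)/E},&\lambda>0,\end{cases}
\end{equation}
where $\vartheta(\tau)=\tau/\lambda+\tau^2/2$ if $\rho=0$ and $\vartheta(\tau)=\tau/\lambda$ if $\rho>0$.

The orders in (i), and the times in (ii) up to any prescribed factor greater than one, are attained by safe controllers that do not depend on the robot.
\end{theorem}

Substituting \eqref{eq:E-asym} gives Table~\ref{tab:main}. The leading terms do not involve the true inertia or the number of hidden joints. Every curve in an open free space has a corridor around it, so these controllers also lead the robot near any goal in a connected environment, provided that $K_0$ is small enough.

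\begin{proof}
We take $E\le1$. Implied constants may depend on the fixed data and on $\eta$ below, but not on $c$. Let $\bp=(\bM\dot\bq)_y$. Since $U$ does not depend on $\by$, the first $n$ rows of \eqref{eq:fom} read $\be=\dot\bp+(\bD\dot\bq)_y+O(\|\dot\bq\|^2)$. Hence, for any Lipschitz $\btheta(t)\in\R^n$ on any time interval:
\begin{equation}\label{eq:momentum}
\begin{aligned}
\int\btheta\cdot\be={}&\big[\btheta\cdot\bp\big]-\int\dot\btheta\cdot\bp+\int\btheta\cdot(\bD\dot\bq)_y\\
&+O\Big(\int\|\btheta\|\|\dot\bq\|^2\Big).
\end{aligned}
\end{equation}
We use this identity with the bounds $\|\dot\bq\|^2=O(H)$, $\|\dot\bq\|^2=O(P)$, and $|\btheta\cdot(\bD\dot\bq)_y|\le\|\btheta\|\sqrt{\bar\tau P}$.

\vspace{0.1cm}
\emph{Step 1: Lower bounds.} For small $c$, the corridor consists of disjoint normal discs and two half-ball caps. Each point lies on a $c$-gap: a diameter of its disc, or a chord of its cap parallel to the last disc. In particular, $h\le c$ everywhere.

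Extend $\bgamma$ smoothly past its ends, and let $\sigma(\by)$ be the parameter of the nearest point. This function is smooth near the curve, and $\|\nabla\sigma\|\le1+O(c)$ on $\mc C$. A safe run that arrives at time $T$ has $\int_0^T\nabla\sigma\cdot\dot\by\ge\ell-O(c)$, so $L\ge\ell-O(c)$. Corollary~\ref{cor:limit} gives:
\begin{equation*}
(1-o(1))\,\underline\tau\ell^2\le E\,T(1+\lambda T).
\end{equation*}
This proves all the lower bounds, except for the constant in (ii) when $\rho=0<\lambda$.

In that case, Theorem~\ref{thm:iff} gives $K+\frac12\|\be\|^2\le E=c^2/2$. We may assume that $T=O(1/c)$. Then $\|\dot\bq\|=O(c)$ and $\int\|\dot\bq\|^2=O(c)$. Taking $\btheta=\nabla\sigma(\by)$ in \eqref{eq:momentum} yields $\int\|\be\|\ge\tau\ell-O(c)$. Also, \eqref{eq:dissipation} yields $\lambda\int K\ge\tau L^2/T-E$. By Cauchy--Schwarz:
\begin{equation*}
ET\ge\int\big(K+\tfrac12\|\be\|^2\big)\ge(1-o(1))\frac{\vartheta(\tau)\ell^2}{T}-\frac E\lambda.
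\end{equation*}
Since $T\to\infty$, this is the required bound.

\vspace{0.1cm}
\emph{Step 2: Pushing.} Fix $\eta\in(0,\frac14)$, and let $c$ be so small that $K_0\le\eta E$. All our controllers apply the law of Theorem~\ref{thm:gap}(b) with $\bg=\bgamma(s)$, keep $Q\le(1-\eta)E$, and hold $s$ once it reaches $\ell$. They are therefore safe, and the robot has arrived when $s=\ell$. On a signal that violates \eqref{eq:consistent}, which no run does, they output zero from the first violation onward.

Write $\bxi=\by-\bg$, $F=\be\cdot\bgamma'(s)$, and $V=H+\Phi(\bxi)\le Q$. Then:
\begin{equation}\label{eq:QV}
\dot Q=F\dot s-\lambda K,\qquad\dot V=F\dot s-P.
\end{equation}
Moreover, $\|\dot\bq\|$ and $\|\bxi\|$ are $O(\sqrt Q)$, the latter by \eqref{eq:hess}.

A \emph{push} of force $f$ and length $b$ starts with $Q\le(1-\eta)E-fb$ and applies:
\begin{equation*}
\dot s=w\sat(1-F/f)
\end{equation*}
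until $s$ has increased by $b$. Since $\dot s>0$ only when $F<f$, the bound on $Q$ is preserved. Consider the first $\Delta$ time units of a push. As $V\ge0$, \eqref{eq:QV} gives:
\begin{equation*}
\int P+\int F_-\dot s\le E.
\end{equation*}
Checking the three ranges of $\sat$ shows that $F\ge f-(f+F_-)\dot s/w$. Thus $\int F\ge f\Delta-2E/w$, and $E/w=O(\sqrt E)$ by \eqref{eq:w}. On the other hand, \eqref{eq:momentum} with $\btheta=\bgamma'(s)$, whose variation is bounded, gives $\int F\le\sqrt{\bar\tau E\Delta}+O(\sqrt E)$. We conclude that:
\begin{equation}\label{eq:push}
f\Delta\le\sqrt{\bar\tau E\Delta}+O(\sqrt E).
\end{equation}
In particular, the push ends in finite time.

For $\lambda=0$, use one push with $b=\ell$ and $f=(1-2\eta)E/\ell$. Solving \eqref{eq:push} for $\sqrt{E\Delta}$ gives:
\begin{equation*}
E\Delta\le\frac{\bar\tau\ell^2}{(1-2\eta)^2}+o(1).
\end{equation*}
Since $\eta$ is arbitrary, this proves (i) and (ii) for $\lambda=0$.

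\vspace{0.1cm}
\emph{Step 3: Waiting.} Let $\lambda>0$, and hold $s$ fixed for a time $\Delta$, starting from $Q=Q_1$. By \eqref{eq:QV}, $Q$ decreases, $\lambda\int K\le Q_1$, and $\int P\le Q_1$. Convexity gives $\Phi(\bxi)\le-\bxi\cdot\be$. Using \eqref{eq:momentum} with $\btheta=-\bxi$, we obtain:
\begin{equation*}
\int Q=\int K+\int\Phi=O\big(Q_1(1+\sqrt\Delta)\big).
\end{equation*}
While $Q\ge Q_1/2$, the left side is at least $Q_1\Delta/2$. Hence $Q$ halves in time $O(1)$.

The \emph{staged} controller repeatedly waits until $Q\le E/2$ and then pushes with $f=\sqrt E/4$ over a length $\sqrt E$, or over the remaining length if that is shorter. By \eqref{eq:push}, each stage takes time $O(1)$. There are $\lceil\ell/\sqrt E\rceil$ stages, which completes the proof of (i).

\vspace{0.1cm}
\emph{Step 4: Cruising.} It remains to attain the constant in (ii) for $\lambda>0$. Run the staged controller up to $s=E^{1/4}$, and then wait until $Q\le E^2$. This takes time $O(E^{-1/4})$. Over this period, compute:
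\begin{equation*}
\hat\tau\coloneqq E^{-1/4}\int F.
\end{equation*}
Integration by parts gives $\int\bgamma'(s)\cdot\dot\by=E^{1/4}+O(\sqrt E)$. Also $\int\|\dot\bq\|^2=O(E^{3/4})$. For isotropic damping, \eqref{eq:momentum} therefore gives $\hat\tau=\tau+O(E^{1/4})$.

If $\hat\tau>0$, raise $\dot s$ linearly over a time $E^{-1/4}$ from zero to:
\begin{equation*}
u\coloneqq\sqrt{(1-2\eta)E/\vartheta(\hat\tau)},
\end{equation*}
and keep it there. Return permanently to the staged controller if $\hat\tau\le0$, if $Q$ reaches $(1-\eta)E$, or if the command \eqref{eq:v}, which is continuous while cruising, reaches the norm $\bar v$. This rule makes the controller admissible and safe for the whole class. We show that it is never invoked for the given robot when $c$ is small.

Until it is invoked, $\|\dot\bq\|$, $\|\dot\bg\|$, and $\|\bxi\|$ are $O(\sqrt E)$, and $\|\ddot\bg\|=O(E^{3/4})$. Let $\bomega=\dot\bq-(\dot\bg,\bzero)$, so that $(\bomega)_y=\dot\bxi$. Let $\Psi(\bxi)=\Phi(\bxi)+\tau\dot\bg\cdot\bxi$. Since $U\equiv0$, \eqref{eq:fom} becomes:
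\begin{equation}\label{eq:omega}
\tfrac{d}{dt}(\bM\bomega)=-(\nabla\Psi(\bxi),\bzero)-\bD\bomega+O(E^{3/4}).
\end{equation}
The function $\Psi$ has a unique critical point $\bxi_*$. For $\rho=0$, we extend the quadratic $\Phi$ to $\R^n$. For $\rho>0$, the range of $\nabla\Phi$ contains the ball of radius $2\sqrt a\,E^{1/4}$, which exceeds $\tau u$. By \eqref{eq:hess}, $\|\bxi_*\|\le\tau\|\dot\bg\|$ and $\|\dot\bxi_*\|\le\tau\|\ddot\bg\|$. Moreover, $G\coloneqq\Psi(\bxi)-\Psi(\bxi_*)$ satisfies:
\begin{gather*}
\tfrac12\|\bxi-\bxi_*\|^2\le G\le\nabla\Psi(\bxi)\cdot(\bxi-\bxi_*),\\
\dot G=\nabla\Psi(\bxi)\cdot\dot\bxi+\tau\ddot\bg\cdot(\bxi-\bxi_*).
\end{gather*}
Define $Y=\frac12\bomega^\top\bM\bomega+G$ and $X=(\bxi-\bxi_*)\cdot(\bM\bomega)_y$, so that $X=O(Y)$. Equation \eqref{eq:omega} and Young's inequality give:
\begin{align*}
\dot Y&=-\bomega^\top\bD\bomega+O(E^{5/4}),\\
\dot X&\le-\tfrac12G+O(\|\bomega\|^2)+O(E^{5/4}).
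\end{align*}
For a small constant $\beta>0$, the function $Z=Y+\beta X$ is thus comparable to $Y$ and satisfies $\dot Z\le-\beta'Z+O(E^{5/4})$ with $\beta'>0$. Initially $Y=V\le E^2$. Hence $Y=O(E^{5/4})$ throughout, and $\|\bomega\|$ and $\|\bxi-\bxi_*\|$ are $O(E^{5/8})$.

We can now bound the two parts of $Q$. First, by the lower bound in \eqref{eq:hess}:
\begin{equation*}
\Phi(\bxi)=\Phi(\bxi_*)+o(E)\le\frac{\tau^2u^2}{2(1+a/\sqrt E)}+o(E).
\end{equation*}
The fraction equals $\tau^2u^2/2$ if $\rho=0$ and is $o(E)$ if $\rho>0$. Second, let $H_g=\frac12(\dot\bg,\bzero)^\top\bM(\dot\bg,\bzero)$ and $R=H-H_g$. Then $R=o(E)$, $\dot H_g=o(E)$, and $P=\tau\dot s^2+o(E)$, so:
\begin{equation*}
\begin{aligned}
\tfrac{d}{dt}(K-R)&=P-\lambda K+\dot H_g\\
&\le-\lambda(K-R)+\tau u^2+o(E).
\end{aligned}
\end{equation*}
It follows that $K\le\tau u^2/\lambda+o(E)$. Adding the two bounds gives:
\begin{equation*}
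Q\le\vartheta(\tau)u^2+o(E)=(1-2\eta+o(1))E.
\end{equation*}
Finally, $\bv=\dot\by-\nabla^2\Phi\,\dot\bxi=O(E^{1/8})$ by \eqref{eq:hess}. Neither threshold is reached, so the robot arrives by time $\ell/u+O(E^{-1/4})$. Since $\eta$ is arbitrary, \eqref{eq:law} follows.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
For PD-servoed Lagrangian robots with bounded velocity commands and a known bound on the initial energy, safety does not require a known simulation function. Measured work can replace it, and without an inertia bound the resulting barrier condition is also necessary. Unknown constants instead cost time. In narrow corridors, a known decay rate halves the exponent of the least travel time, and a known inertia bound multiplies it by two thirds. Our results assume deterministic controllers, exact measurements, and no external disturbances. They also rely on the energy balance \eqref{eq:balance}, so they do not cover the quadrotor and hopping controllers used in \cite{Cohen24}. Finding the corresponding limits for such trackers remains open.

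\end{document}
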